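# Short Proofs of the Kanzow–Fukushima Theorems for the Generalized Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Fukushima recast the generalized complementarity problem for two mappings $F,G$ as the minimization of a merit function built from Fischer's function. We give short, self-contained proofs of their principal results. A stationary point is a solution if, at that point, $G'$ is nonsingular and $F'(G')^{-1}$ is a $P_0$-matrix. If $F$ and $G$ are Lipschitz-continuous and satisfy a joint uniform P-condition, then the level sets are bounded and, when a solution exists, the square root of the merit function is a two-sided global error bound. The proofs rest on two identities for $\sqrt{a^2+b^2}$. They use neither the natural residual nor generalized derivatives, and they improve the original lower estimate of the merit function by a factor of four.

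**Key words.** Generalized complementarity problem, Fischer function, $P_0$-matrix, stationary point, level set, error bound.

**AMS subject classifications.** 90C33, 90C30.

## 1 Introduction

Given $F,G:\Re^n\to\Re^n$, the *generalized complementarity problem* GCP$(F,G)$ asks for a point $x$ with

$$F(x)\ge 0,\qquad G(x)\ge 0,\qquad F(x)^TG(x)=0.$$

Call a pair $(a,b)\in\Re^2$ *complementary* if $a\ge0$, $b\ge0$ and $ab=0$. Then $x$ is a solution exactly when every pair $(F_i(x),G_i(x))$ is complementary. The choice $G(x)\equiv x$ gives the nonlinear complementarity problem.

From Fischer's function [7] and half its square,

$$\varphi_F(a,b):=\sqrt{a^2+b^2}-a-b,\qquad \varphi:=\tfrac12\varphi_F^2,$$

one forms

$$\Phi_i(x):=\varphi_F(F_i(x),G_i(x)),\qquad \Psi(x):=\tfrac12\|\Phi(x)\|^2=\sum_{i=1}^n\varphi(F_i(x),G_i(x)).$$

Kanzow and Fukushima [9] justify minimizing $\Psi$ by two main results. The first, [9, Theorem 3.3], says that a stationary point of $\Psi$ is a solution if $G'$ is nonsingular and $F'(G')^{-1}$ is a $P_0$-matrix there. It extends a theorem of Facchinei and Soares [5]. Its proof relies on a five-part lemma about $\varphi$, quoted from earlier work, and tacitly on the fact that the transpose of a $P_0$-matrix is a $P_0$-matrix. We need neither. A factorization of $\varphi$ shows that $\nabla\Psi$ is a combination of $n$ linearly independent vectors, with a nonzero coefficient for each pair that is not complementary.

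The second, [9, Theorems 7.7 and 7.8], is a global error bound for solvable problems with Lipschitz-continuous data satisfying condition (1) below. Following Mangasarian and Ren [10], its proof first estimates the natural residual $\min\{F,G\}$ in four lemmas. It then passes to $\Psi$ through an inequality of Tseng [11]. The companion result on level sets, [9, Theorem 6.4], needs a further growth lemma and a subsequence argument. We replace all of this by one estimate of $\Phi(x)-\Phi(y)$, obtained from the triangle inequality and a difference of squares.

The larger simplification is the second one. The known proofs of the first result are already short, and our matrix step for it is a known one. Against the shortest variant we know, the gain lies only in the treatment of $\varphi$. Detailed attributions follow the proofs.

Section 2 fixes the hypotheses and the two identities. Sections 3, 4 and 5 treat stationary points, level sets and error bounds, and Section 6 comments on scope. No proof depends on a cited result.

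*Notation:* We write $I=\{1,\dots,n\}$. Gradients are columns, and $F'(x)$ is the Jacobian, with rows $\nabla F_i(x)^T$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$.

## 2 Mathematical Background

We take both hypotheses in the form used in [9].

**2.1 DEFINITION.** (a) $M\in\Re^{n\times n}$ is a *$P_0$-matrix* if every $w\neq0$ has an index $i$ with $w_i\ne0$ and $w_i[Mw]_i\ge0$.

(b) $F$ and $G$ satisfy the *joint uniform P-condition* with modulus $\rho>0$ if

$$\max_{i\in I}\,[F_i(x)-F_i(y)]\,[G_i(x)-G_i(y)]\ \ge\ \rho\|x-y\|^2\qquad\text{for all }x,y\in\Re^n. \tag{1}$$

For $a,b\in\Re$ and $s=\sqrt{a^2+b^2}$, expanding and substituting $s^2=a^2+b^2$ gives

$$\tfrac12(s-a-b)^2=s^2-s(a+b)+ab=(s-a)(s-b), \tag{2}$$

$$2ab=(a+b)^2-s^2=\bigl(|a+b|-s\bigr)\bigl(|a+b|+s\bigr). \tag{3}$$

For $a,b>0$, these are classical relations between the sides of a right triangle.

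## 3 Stationary Points

The following lemma contains everything we need about $\varphi$.

**3.1 LEMMA.** *At every $(a,b)\in\Re^2$, the function $\varphi$ is differentiable and*

$$\nabla\varphi(a,b)=u\,(1,\lambda)^T\qquad\text{for some }u\in\Re\text{ and }\lambda>0.$$

*Moreover, $u=0\iff\varphi(a,b)=0\iff(a,b)$ is complementary.*

PROOF. By (2), $\varphi(a,b)=(s-a)(s-b)$. Both factors are nonnegative. The first vanishes exactly when $a\ge0=b$, and the second exactly when $b\ge0=a$.

At a complementary pair, the Lipschitz function $\varphi_F$ therefore vanishes, so its square has derivative zero. Take $u=0$ and $\lambda=1$.

At any other pair both factors are positive. Hence $s>0$, $\varphi_F(a,b)\ne0$, and

$$\nabla\varphi(a,b)=-\frac{\varphi_F(a,b)}{s}\,(s-a,\ s-b)^T$$

is a nonzero multiple of a positive vector. □

In particular, the zeros of $\Psi$, and those of $\Phi$, are exactly the solutions of GCP$(F,G)$. Since $\Psi\ge0$, this gives [9, Theorem 3.2].

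**3.2 THEOREM.** *Let $F$ and $G$ be differentiable at $x^*$. Suppose that $G'(x^*)$ is nonsingular and that $M:=F'(x^*)G'(x^*)^{-1}$ is a $P_0$-matrix. If $\nabla\Psi(x^*)=0$, then $x^*$ solves GCP$(F,G)$.*

PROOF. Let $u_i,\lambda_i$ be given by Lemma 3.1 at $(F_i(x^*),G_i(x^*))$, and put $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. By the chain rule,

$$0=\nabla\Psi(x^*)^T=u^T\bigl(F'(x^*)+\Lambda G'(x^*)\bigr)=u^T(M+\Lambda)\,G'(x^*).$$

The matrix $M+\Lambda$ is nonsingular: a nonzero vector $w$ in its kernel would satisfy $w_i[Mw]_i=-\lambda_iw_i^2<0$ whenever $w_i\ne0$, contrary to Definition 2.1 (a). Thus $u=0$, so every pair $(F_i(x^*),G_i(x^*))$ is complementary. □

This is [9, Theorem 3.3], with continuous differentiability relaxed to differentiability at $x^*$. The proof in [9] applies Definition 2.1 (a) to $M^T$, a step usually justified by the Fiedler–Pták characterization through principal minors [6]. Here the definition is applied to $M$ itself.

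The closest earlier arguments write $\nabla\Psi=V^T\Phi$, where $V=D_aF'+D_bG'$ is a generalized Jacobian and $D_a,D_b$ are diagonal. See Jiang, Fukushima, Qi and Sun [8] and Facchinei and Pang [4, Chapter 9]. Under the present hypotheses $V$ may be singular, but one is free to change the diagonal entries at indices with $\Phi_i=0$. We recall this device from work on Karush–Kuhn–Tucker systems such as [2, 3], and our choice $\lambda=1$ is an instance of it. The nonsingularity of $M+\Lambda$ is also standard. What we remove is the preparation for these steps: identity (2) gives the zero set of $\varphi$ and the strict signs at once, and no generalized Jacobian has to be described.

## 4 Bounded Level Sets

The remaining results come from applying (3) to the *increments* of $F$ and $G$.

**4.1 LEMMA.** *Let $F$ and $G$ be Lipschitz-continuous with constant $L>0$. Then, for all $x,y\in\Re^n$,*

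$$\|\Phi(x)-\Phi(y)\|_\infty\le(2+\sqrt2)\,L\,\|x-y\|. \tag{4}$$

*If (1) also holds, then*

$$\|\Phi(x)-\Phi(y)\|_\infty\ge(2-\sqrt2)\,\frac{\rho}{L}\,\|x-y\|. \tag{5}$$

PROOF. Fix $i\in I$ and put $a:=F_i(x)-F_i(y)$, $b:=G_i(x)-G_i(y)$ and $s:=\sqrt{a^2+b^2}$. By the triangle inequality in $\Re^2$, the square roots in $\Phi_i(x)$ and $\Phi_i(y)$ differ by at most $s$. Hence

$$|a+b|-s\ \le\ |\Phi_i(x)-\Phi_i(y)|\ \le\ |a+b|+s\ \le\ (2+\sqrt2)L\|x-y\|,$$

which proves (4). Inserting these bounds into (3) gives

$$2ab\ \le\ |\Phi_i(x)-\Phi_i(y)|\cdot(2+\sqrt2)L\|x-y\|.$$

By (1), the left side is at least $2\rho\|x-y\|^2$ for some $i$. Since $2/(2+\sqrt2)=2-\sqrt2$, (5) follows. □

**4.2 THEOREM.** *Let $F$ and $G$ be Lipschitz-continuous with constant $L>0$ and satisfy (1). Then every level set of $\Psi$ is bounded. More precisely, $\Psi(x)\le\Psi(x^0)$ implies*

$$\|x-x^0\|\le(2+\sqrt2)\,\frac{L}{\rho}\,\|\Phi(x^0)\|.$$

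PROOF. We have $\|\Phi(x)-\Phi(x^0)\|_\infty\le\|\Phi(x)\|+\|\Phi(x^0)\|\le2\|\Phi(x^0)\|$. Now apply (5). □

This is [9, Theorem 6.4] with an explicit radius. As there, no solution is assumed to exist.

The ingredients of Lemma 4.1 are familiar. The triangle inequality underlies the known subadditivity and Lipschitz continuity of $\varphi_F$; see, e.g., Chen and Pan [1]. Identity (3), applied to the values of $F$ and $G$, is the usual tool in proving Tseng's comparison of $\varphi_F$ with the minimum function [11]. Applying it to increments produces exactly the product in (1), so that comparison becomes unnecessary. We are not aware of an earlier proof along these lines.

## 5 Global Error Bounds

It remains to choose $y$ in Lemma 4.1 to be a solution.

**5.1 THEOREM.** *Let $F$ and $G$ be Lipschitz-continuous with constant $L>0$, and let GCP$(F,G)$ have a nonempty solution set $X^*$. Then*

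$$\Psi(x)\le(3+2\sqrt2)\,nL^2\operatorname{dist}(x,X^*)^2\qquad\text{for all }x\in\Re^n. \tag{6}$$

*If (1) also holds, then $X^*$ consists of one point $x^*$, and*

$$\Psi(x)\ge\frac{\rho^2}{(3+2\sqrt2)L^2}\,\|x-x^*\|^2\qquad\text{for all }x\in\Re^n. \tag{7}$$

PROOF. Take $y\in X^*$ in Lemma 4.1, so that $\Phi(y)=0$, and use

$$\tfrac12\|\Phi(x)\|_\infty^2\le\Psi(x)\le\tfrac n2\|\Phi(x)\|_\infty^2,\qquad \tfrac12(2\pm\sqrt2)^2=(3+2\sqrt2)^{\pm1}.$$

Then (4) gives (6) on taking the infimum over $y\in X^*$. Under (1), inequality (5) shows that $\Phi$ has only one zero and gives (7). □

Inequality (6) is [9, Theorem 7.7]. Inequality (7) is [9, Theorem 7.8] with a constant four times as large. Together they give [9, Corollary 7.9]: under these assumptions, $\sqrt\Psi$ bounds the distance to the solution from both sides, up to constant factors.

Neither numerical constant can be improved in general. For $n=1$ and $F(x)=G(x)=x$, we have $\rho=L=1$ and $x^*=0$. Equality then holds in (6) for $x<0$ and in (7) for $x>0$.

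## 6 Final Remarks

Identity (2) has given Theorems 3.2 and 3.3 of [9], and identity (3) has given its Theorems 6.4, 7.7 and 7.8, in each case without additional assumptions. The other results of [9] have not been needed and are not reproved here. They concern the Hessian of $\Psi$, existence and level sets when $G$ is a homeomorphism, and bounds for the implicit Lagrangian and the natural residual.
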